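# Feynman rules for the effective action around non-Gaussian theories: a proof without cancellations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the Feynman rules of Kühn and Helias for the effective action around a solvable theory that need not be Gaussian. We work with formal power series in the coupling, finitely many degrees of freedom, a polynomial or formal power series interaction, and an invertible unperturbed covariance. The proof marks one node of a connected diagram and uses Taylor's formula to sum the branches that hang on the bridgeless part around it. No diagrams are cancelled and no symmetry factors are compared. Besides the irreducible diagrams, we obtain the second, non-Gaussian family in closed form: it consists of trees of irreducible diagrams, joined by vertex functions of the solvable theory. Neither family contains a reducible diagram. We illustrate the rules on a cubic interaction and on the Ising model.

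## 1 Introduction

The effective action $\Gamma$, or Gibbs free energy, describes a many-particle system in terms of the mean value of its field. Its stationary points give the equation of state, and its derivatives determine all correlations. Around a Gaussian theory, its perturbation series contains only one-line irreducible diagrams.

Often the natural solvable problem is not Gaussian. Independent spins are an example, and the expansion around them yields the Thouless–Anderson–Palmer approximation and its corrections [1–4]. Kühn and Helias [5] found the Feynman rules for an arbitrary solvable theory. They call a diagram *reducible* if detaching one leg of an interaction vertex splits it into two parts that both contain vertices. Their theorem states that the correction to $-\Gamma$ consists of two families:

- the irreducible connected diagrams, with their usual factors;
- additional diagrams containing derivatives of the unperturbed effective action $\Gamma_0$, each attached by at least two legs to cumulants of order three or higher.

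Their proof writes an operator exponential as a limit of products and constructs diagrams step by step. It then matches the factors of reducible diagrams of opposite sign, distinguishing several cases. The second family is generated by this iteration or by a skeleton expansion. The textbook treatment [6] also proceeds by cancellation, as do the extensions to fixed second moments [7]. For pair interactions around a product measure, Banerjee and Niedermaier [8] solved a recursion for $\Gamma$ by a sum over one-line irreducible graphs with tree weights at the articulation points (see the restatement in [9]). Theirs is the closest precedent for the trees found below. Related work treats Green's functions around non-Gaussian theories [10, 11].

The proof given here rests on one observation. Mark a node of a connected diagram and consider the bridgeless part around it. The branches hanging on a vertex of this part sum to the mean field, which is prescribed. The branches hanging on a cumulant only shift the source. We never compute this shift from its diagrams, because the prescribed mean determines it. The trees of the final result are then seen to produce the same shift.

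The ingredients are classical. Absorbing branches into the mean field is the tadpole argument of Gaussian field theory (compare [12]). Absorbing them into a local field is a variant of the vertex renormalization of linked cluster expansions [13]. Trees are the usual way to invert a series or to perform a Legendre transform [14]. Our contribution is to combine these ideas so that the general rules follow without any cancellation.

Sections 2.1 and 2.2 fix the setting and the diagrams. The proof occupies Sections 2.3 and 2.4, which end with a summary of the rules. Sections 2.5 and 2.6 give examples. The appendix proves the linked cluster theorem and translates our results into the formulation of [5].

## 2 Results

### 2.1 Definition of the theory and its effective action

Let $x\in\mathbb R^N$ be a discrete or continuous variable with action $S_0(x)+\epsilon V(x)$, and let $W_0(j)$ be its cumulant generating function at $\epsilon=0$. We write $f^{(n)}$ for the tensor of $n$-th derivatives of $f$, and products of tensors denote contractions. Fix a source $j_0$ and put

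$$x^*=W_0^{(1)}(j_0),\qquad C=W_0^{(2)}(j_0).$$

We assume that **$W_0$ is smooth near $j_0$, $C$ is invertible, and $V$ is a polynomial.** Nothing else about $W_0$ is used. Its Legendre transform $\Gamma_0$ is then defined near $x^*$, and $\Gamma_0^{(1)}$ is the local inverse of $W_0^{(1)}$.

A formal power series $V$ is covered as well, if its Taylor coefficients are treated as independent variables: each monomial in them already occurs for a polynomial truncation. The rules will not depend on $N$, so they apply to any finite regularization of a field theory.

All quantities below are formal power series in $\epsilon$. A function evaluated at an argument shifted by $O(\epsilon)$ stands for its Taylor series. Omitting a normalization that does not depend on $j$, the full generating function is given by

$$e^{W(j)}=e^{\epsilon V(\partial_j)}\,e^{W_0(j)}. \tag{1}$$

Since $C$ is invertible, there is a unique series $j^*=j_0+O(\epsilon)$ with $W^{(1)}(j^*)=x^*$. The effective action is

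$$\Gamma(x^*)=j^*x^*-W(j^*)=:\Gamma_0(x^*)+\Gamma_V(x^*).$$

The middle expression is stationary in $j^*$, so

$$-\partial_\epsilon\Gamma_V(x^*)=\partial_\epsilon W(j^*). \tag{2}$$

Here and below, partial derivatives are taken before the arguments are inserted.

### 2.2 Diagrams for the perturbative problem

A *diagram* is a finite graph with two kinds of nodes, *vertices* and *cumulants*. Each line joins a vertex to a cumulant, and multiple lines are allowed. A line is thus a leg of a vertex; an ordinary Feynman propagator is a second cumulant together with its two lines. We number the $\ell$ lines from $1$ to $\ell$ and leave the nodes unnumbered. Two diagrams are equal if an isomorphism between them preserves the numbers.

To *evaluate a diagram at* $(x,j)$, assign $\epsilon V^{(n)}(x)$ to each vertex with $n$ lines and $W_0^{(n)}(j)$ to each cumulant with $n$ lines. Contract the tensors along the lines and divide by $\ell!$. The linked cluster theorem (Section 4.1) reads

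$$W(j)=\text{sum of all connected diagrams, evaluated at }(0,j). \tag{3}$$

The sum includes the lone cumulant $W_0(j)$ and the lone vertex $\epsilon V(0)$.

Numbering the lines reduces all counting to the **product rule** for labelled structures [15]. If a diagram is assembled from pieces with $\ell_1,\dots,\ell_r$ lines, the numbers can be shared among them in $\ell!/(\ell_1!\cdots\ell_r!)$ ways. This turns $1/\ell!$ into $\prod_a 1/\ell_a!$, so sums over independent pieces multiply. An unordered set of $r$ pieces, each containing a line, receives a further factor $1/r!$.

A *branch* is a connected diagram with one extra numbered line, the *stem*, attached to one of its nodes. We say that the branch *begins* with this node. The other end of the stem is free, so the value of a branch is a vector. By the product rule and the Leibniz rule:

- adding a stem to a cumulant in all possible ways is the operation $\partial_j$;
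- marking a vertex in all possible ways is the operation $\epsilon\partial_\epsilon$.

**Lemma 1.** *Let a node carry the tensor $f^{(n)}(z)$, and let a family of branches have the sum $b$. Suppose that $f$ is a polynomial or $b=O(\epsilon)$. Summing over all finite sets of these branches attached to the node replaces $f^{(n)}(z)$ by $f^{(n)}(z+b)$. This can be done independently at every node.*

*Proof.* By the product rule, sets of $r$ branches contribute $f^{(n+r)}(z)\,b^r/r!$. The sum over $r\ge0$ is Taylor's formula. ∎

### 2.3 Equation for the local field

A *bridge* is a line whose removal disconnects the diagram. A *core* is a connected diagram without bridges. Define

$$I(x,j)=\text{sum of all cores that contain a vertex, evaluated at }(x,j).$$

Then $I=O(\epsilon)$. The only core without a vertex is the lone cumulant, so the sum of all cores is $W_0(j)+I(x,j)$.

**Lemma 2.** *There is a series $h=j_0+O(\epsilon)$ such that*

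$$-\epsilon\partial_\epsilon\Gamma_V(x^*)=\epsilon\partial_\epsilon I(x^*,h), \tag{4}$$

$$h=\Gamma_0^{(1)}\big(x^*-\partial_jI(x^*,h)\big). \tag{5}$$

*Equation (5) has no other solution of the form $j_0+O(\epsilon)$.*

*Proof.* Take a connected diagram with a marked node. Delete all bridges and keep the component of the marked node. This component is a core, since each of its lines lies on a cycle and no line of a cycle was deleted. Every other line that touches it is a bridge, and so is the stem of a branch. These branches are disjoint. Conversely, attaching arbitrary branches to a marked core gives a marked connected diagram with that core. Marked connected diagrams are therefore in bijection with marked cores that carry a set of branches at each node.

Evaluate all diagrams at $(0,j^*)$.

- A branch attached to a vertex begins with a cumulant. By (3), these branches sum to $W^{(1)}(j^*)=x^*$.
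- A branch attached to a cumulant begins with a vertex. These branches sum to some $b=O(\epsilon)$.

Put $h=j^*+b$. By Lemma 1, summing over the branches amounts to evaluating the core at $(x^*,h)$.

If the marked node is a vertex, this gives $\epsilon\partial_\epsilon W(j^*)=\epsilon\partial_\epsilon I(x^*,h)$, which is (4) by (2). If the marked node is a cumulant carrying a stem, it gives

$$x^*=W^{(1)}(j^*)=W_0^{(1)}(h)+\partial_jI(x^*,h). \tag{6}$$

Inverting $W_0^{(1)}$ yields (5). Since $I=O(\epsilon)$, equation (5) determines each coefficient of $h$ from the lower ones. ∎

### 2.4 Proof of the Feynman rules

#### 2.4.1 Trees of cores

We introduce a third kind of node, the *connector*. A *tree diagram* consists of one or more disjoint cores, each containing a vertex, and of any number of connectors, subject to two conditions:

- each connector has $n\ge2$ lines, all ending on cumulants of the cores;
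- contracting every core to a point leaves a tree.

We number all lines and evaluate at $(x^*,j_0)$ as before. The order of a cumulant includes its lines to connectors, and a connector with $n$ lines carries

$$(-1)^{n-1}\,\Gamma_0^{(n)}(x^*).$$

Let $T$ be the sum of all tree diagrams. A tree diagram with $k$ vertices has at most $k$ cores and $k-1$ connectors, so each order of $T$ is a finite sum. We claim that

$$-\Gamma_V(x^*)=T. \tag{7}$$

*Proof.* Cutting a line of a connector leaves two kinds of branches. Let $y$ be the sum of those that begin with a cumulant, that is, of all tree diagrams with a stem on a cumulant. Let $u$ be the sum of those that begin with a connector. Both are $O(\epsilon)$.

A branch of the second kind is a connector carrying $r\ge1$ branches of the first kind. Hence

$$u=\sum_{r\ge1}\frac{(-1)^r}{r!}\,\Gamma_0^{(r+1)}(x^*)\,y^r=\Gamma_0^{(1)}(x^*-y)-j_0 .$$

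A tree diagram with a marked vertex, or with a stem on a cumulant, consists of the core containing that node and a set of branches of the second kind at each cumulant of this core. Lemma 1 gives

$$\epsilon\partial_\epsilon T=\epsilon\partial_\epsilon I(x^*,j_0+u),\qquad y=\partial_jI(x^*,j_0+u).$$

The equations for $u$ and $y$ show that $j_0+u$ solves (5), so $j_0+u=h$. By (4), $\epsilon\partial_\epsilon T=-\epsilon\partial_\epsilon\Gamma_V(x^*)$. Both $T$ and $\Gamma_V$ vanish at $\epsilon=0$, which proves (7). ∎

#### 2.4.2 Irreducibility

It remains to read (7) in terms of the bare vertices $V^{(n)}(0)$. By Lemma 1, $V^{(n)}(x^*)$ is a bare vertex with any number of first cumulants $W_0^{(1)}(j_0)=x^*$ attached.

Consider a bridge in a connected diagram without connectors. If its cumulant has order one, that side contains no vertex. If the cumulant has another line, this line leads to a vertex on the cumulant's side, and the diagram is reducible. Thus a connected diagram containing a vertex is irreducible exactly when it is a core with first cumulants attached to its vertices. It follows that

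$$I(x^*,j_0)=\text{sum of the irreducible diagrams of }W(j_0)-W_0(j_0),$$

with unchanged factors.

Two properties of general tree diagrams are now immediate.

- Every leg of a vertex lies on a cycle or ends on a first cumulant. No tree diagram is therefore reducible.
- In a core containing a vertex, every cumulant has at least two lines, since a single line would be a bridge. Every line of a connector therefore ends on a cumulant of order at least three.

#### 2.4.3 Summary of the Feynman rules

We now forget the numbering. A diagram $G$ with $\ell$ lines has $\ell!/|\mathrm{Aut}\,G|$ numberings, where automorphisms permute lines and nodes and preserve the kinds of nodes. We have proved the following.

**Theorem.** *Let $W_0$ be smooth near $j_0$ with invertible Hessian at $j_0$, let $x^*=W_0^{(1)}(j_0)$, and let $V$ be a polynomial. For $k\ge1$, the coefficient of $\epsilon^k$ in $-\Gamma_V(x^*)$ is obtained as follows.*

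1. *Draw all irreducible connected diagrams with $k$ vertices.*
2. *Draw all diagrams with $k$ vertices in which two or more irreducible diagrams, each containing a vertex, are joined into a tree by connectors. Each connector has at least two lines. These are added to cumulants that have order at least two in the irreducible diagrams.*
3. *Assign $V^{(n)}(0)$ to a vertex, $W_0^{(n)}(j_0)$ to a cumulant and $(-1)^{n-1}\Gamma_0^{(n)}(x^*)$ to a connector with $n$ lines, where $j_0=\Gamma_0^{(1)}(x^*)$.*
4. *Contract along the lines, divide by $|\mathrm{Aut}\,G|$ and sum over the diagrams.*

*None of these diagrams is reducible, and every line of a connector ends on a cumulant of order at least three.*

This contains the rules of [5, Section 2.4.3]. The factor in step 4 equals the one used there (Section 4.2). The diagrams of step 2 are what remains of the additional diagrams of [5] once equal terms are collected (Sections 4.3 and 4.4). For Gaussian $W_0$ they vanish, and the classical theorem on one-line irreducibility results.

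### 2.5 Illustrative example

Take $N=1$ and $V=x^3$, and write $m=x^*$ and $\kappa_n=W_0^{(n)}(j_0)$. The cores with one and two vertices give

$$I_1=m^3+3m\kappa_2+\kappa_3,$$

$$I_2=9m^2\kappa_2^2+\tfrac92m^2\kappa_4+18m\kappa_2\kappa_3+3m\kappa_5+3\kappa_2^3+\tfrac92\kappa_2\kappa_4+\tfrac92\kappa_3^2+\tfrac12\kappa_6 .$$

At second order, one connector $-\Gamma_0^{(2)}=-1/\kappa_2$ can join two cores with one vertex each. Therefore

$$-\Gamma_V=\epsilon I_1+\epsilon^2\Big[I_2-\frac{(3m\kappa_3+\kappa_4)^2}{2\kappa_2}\Big]+O(\epsilon^3).$$

The bracket agrees with the result of differentiating the Legendre transform twice, which is $\frac12[\mathrm{Var}(x^3)-\mathrm{Cov}(x^3,x)^2/\kappa_2]$ in the unperturbed theory.

The theorem also corrects a side remark of [5], on which their rules do not depend. At the end of their Section 2.5, the reducible chain

```
κ1 – V = κ3 – C⁻¹ – κ3 = V – κ2 – V = κ3 – C⁻¹ – κ3 = V – κ1
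```

is said to contribute to $\Gamma_V$. Here a double stroke denotes two lines. Let

$$D=(3\epsilon m\kappa_3)^2\,(3\epsilon\kappa_3)^2\,\kappa_2^{-1}.$$

In the skeleton expansion (9) below, the second term of the Dyson series (10) does produce the chain, with value $-D/2$. The third term produces it again with value $+D/2$, the middle cumulant now arising as $\kappa_2\,\kappa_2^{-1}\kappa_2$. The total is zero, as the theorem requires.

### 2.6 Application to the Ising model

Let $x_a=\pm1$ be independent in the solvable theory, and let $V=\frac12\sum_{ab}J_{ab}x_ax_b$ with $J$ symmetric and $J_{aa}=0$. For $m=x^*\in(-1,1)^N$, the cumulants are diagonal in the site index:

$$\kappa_{2,a}=1-m_a^2,\qquad \kappa_{3,a}=-2m_a\kappa_{2,a},\qquad \kappa_{4,a}=-2(1-3m_a^2)\kappa_{2,a}.$$

In a core other than the lone vertex, each vertex has two lines and can be drawn as an edge $J_{ab}$. The nonvanishing cores of this kind are the bridgeless multigraphs without loops. With $s_a=\sum_bJ_{ab}^2\kappa_{2,b}$, the theorem gives

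$$\begin{aligned}
-\Gamma_V={}&\frac\epsilon2\sum_{ab}J_{ab}m_am_b+\frac{\epsilon^2}4\operatorname{tr}(JC)^2
+\epsilon^3\Big[\frac16\operatorname{tr}(JC)^3+\frac1{12}\sum_{ab}J_{ab}^3\kappa_{3,a}\kappa_{3,b}\Big]\\
&+\epsilon^4\Big[\frac18\operatorname{tr}(JC)^4+\frac14\sum_{abc}J_{ab}^2J_{bc}J_{ca}\kappa_{3,a}\kappa_{3,b}\kappa_{2,c}
+\frac1{48}\sum_{ab}J_{ab}^4\kappa_{4,a}\kappa_{4,b}\\
&\qquad\quad+\frac18\sum_a\Big(\kappa_{4,a}-\frac{\kappa_{3,a}^2}{\kappa_{2,a}}\Big)s_a^2\Big]+O(\epsilon^5).
\end{aligned}$$

The term with $\kappa_{3,a}^2/\kappa_{2,a}$ is the only one with a connector, which joins two double edges. Since $\kappa_{4,a}-\kappa_{3,a}^2/\kappa_{2,a}=-2\kappa_{2,a}^2$, this is the fourth-order result of [4, 5].

## 3 Discussion

The Feynman rules follow from one decomposition, that of a marked diagram into a core and its branches. Reducible diagrams never have to be subtracted. A bridge leaving a vertex of the marked core is absorbed into $x^*$, and a bridge leaving a cumulant is absorbed into $h$.

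The argument also explains the second family of diagrams. By (4) and (6),

$$-\Gamma(x^*)=W_0(h)+I(x^*,h)-h\,x^*.$$

Indeed, the right side is stationary in $h$, so both sides have the same derivative in $\epsilon$, and they agree at $\epsilon=0$. For a Gaussian theory, $I$ does not depend on $j$, and $h=j_0$. Otherwise the cumulants of order two and higher respond to the source, and the connectors describe this response.

Our statements concern the first Legendre transform as a formal power series. They say nothing about convergence or about the removal of a regularization.

## 4 Appendix

### 4.1 Linked cluster theorem

We write diagrams as pairs of set partitions, as in [16]. Expanding the first exponential of (1) in powers of $\partial_j$ gives

$$e^{W(j)}=\sum_{\ell\ge0}\frac1{\ell!}\,\big(e^{\epsilon V}\big)^{(\ell)}(0)\;\big(e^{W_0}\big)^{(\ell)}(j).$$

Repeated differentiation shows that $(e^f)^{(\ell)}=e^f\sum_\pi\prod_{P\in\pi}f^{(|P|)}$. Here $\pi$ runs over the partitions of $\{1,\dots,\ell\}$, and each factor carries the indices in its part $P$. Apply this to both factors. One partition groups the lines into vertices, and the other groups them into cumulants. Hence $e^{W(j)-W_0(j)-\epsilon V(0)}$ is the sum of all diagrams without isolated nodes, including the empty one.

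Such a diagram is an unordered set of connected diagrams, each containing a line. By the product rule, the sum is the exponential of the sum of these connected diagrams. Taking logarithms gives (3).

### 4.2 Combinatorial factors

Let $G$ have $r_n$ vertices with $n$ legs. Name all vertices and their legs, and let $c(G)$ be the number of ways to join these legs, by cumulants and connectors, into a copy of $G$. The group of renamings has order $\prod_nr_n!\,(n!)^{r_n}$ and acts transitively on these ways.

Its stabilizer is $\mathrm{Aut}\,G$. Indeed, an automorphism is determined by its action on the legs of vertices, because every cumulant touches a vertex and every connector is determined by the cumulants it touches. Thus

$$\frac1{|\mathrm{Aut}\,G|}=\frac{c(G)}{\prod_nr_n!\,(n!)^{r_n}} .$$

With couplings $V^{(n)}(0)/n!$, the factor of $G$ is $c(G)\,\epsilon^k/\prod_nr_n!$, as in [5].

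### 4.3 Recursion and skeleton expansion

The two generating procedures of [5] are not needed above. We derive them here in order to compare results.

**Recursion.** We have $\Gamma_V^{(1)}(x^*)=j^*-j_0$. Put

$$A=\epsilon V(\partial_j)+\Gamma_V^{(1)}(x^*)\,(\partial_j-x^*).$$

The exponential of $(j^*-j_0)\partial_j$ translates the source from $j_0$ to $j^*$. By (1),

$$e^{-W_0(j)}\,e^{A}\,e^{W_0(j)}\Big|_{j=j_0}=e^{W(j^*)-W_0(j_0)-(j^*-j_0)x^*}=e^{-\Gamma_V(x^*)}. \tag{8}$$

This is the operator equation of [5]. Define $g_l=\ln\big[(1+A/L)^le^{W_0}\big]-W_0$. Then $g_0=0$, and

$$g_{l+1}-g_l=L^{-1}e^{-W_0-g_l}A\,e^{W_0+g_l}+O(L^{-2}),$$

which is their iteration. Since $A=O(\epsilon)$, we have $(1+A/L)^L\to e^A$ at each order in $\epsilon$. Hence $g_L(j_0)\to-\Gamma_V(x^*)$.

**Skeleton expansion.** Put $W_V=W-W_0$ and $x_1=W^{(1)}(j_0)=x^*+W_V^{(1)}(j_0)$. Then $\Gamma(x_1)=j_0x_1-W(j_0)$ and $\Gamma^{(1)}(x_1)=j_0$. Taylor's formula around $x_1$ gives

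$$\Gamma_V(x^*)=-W_V(j_0)+\sum_{n\ge2}\frac1{n!}\,\Gamma^{(n)}(x_1)\,\big(-W_V^{(1)}(j_0)\big)^n. \tag{9}$$

The tensors $\Gamma^{(n)}(x_1)$ follow by differentiating $\Gamma^{(2)}W^{(2)}=1$. In particular,

$$\Gamma^{(2)}(x_1)=C^{-1}-C^{-1}W_V^{(2)}C^{-1}+C^{-1}W_V^{(2)}C^{-1}W_V^{(2)}C^{-1}-\cdots \tag{10}$$

with $W_V^{(2)}$ taken at $j_0$.

### 4.4 Agreement diagram by diagram

At each order, the theorem, the iteration and the skeleton expansion all express $\Gamma_V$ as a linear combination of diagrams. The coefficients do not depend on $N$ or on the values of the tensors.

Bring each diagram to a *normal form*. First express every $\Gamma_0^{(n)}$ through $C^{-1}$ and cumulants of order at least three, by differentiating $\Gamma_0^{(2)}W_0^{(2)}=1$. Then erase all products $CC^{-1}$. The result is a multigraph, possibly with loops, whose nodes are vertices and cumulants of order other than two. An edge stands for $C$ between two vertices, for $C^{-1}$ between two cumulants, and for a plain contraction otherwise.

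**Lemma 3.** *A finite linear combination of non-isomorphic normal forms that vanishes for all $N$, $V$ and $W_0$ allowed in Section 2.1 has only zero coefficients.*

*Proof.* Choose $C=1$, and let $N$ be at least the largest number of edges that occurs. The entries of the remaining symmetric tensors are independent variables, and each normal form is a polynomial in them with nonnegative coefficients.

Give distinct indices to the edges of one normal form $G$. The resulting monomial lists the nodes of $G$, each with its kind and the indices of its edges. Every index occurs exactly twice, so the monomial determines $G$. It therefore occurs in no other normal form, and the coefficient of $G$ must vanish. ∎

The three expansions consequently assign the same total coefficient to every normal form. For the diagrams of the theorem, passing to normal form only expands the connectors into trees. Every leg of a vertex still lies on a cycle or ends on a first cumulant, and every diagram of step 2 retains an edge $C^{-1}$.

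Hence, in both procedures of [5], every reducible normal form has total coefficient zero and may be discarded. The surviving terms without $C^{-1}$ are exactly those of step 1, and the surviving terms with $C^{-1}$ are exactly those of step 2.
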